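# Data-Fused MPC under Changing Setpoints: How Much Safety a Reference Margin Buys

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Data-Fused Model Predictive Control (DFMPC) scheme of Gorbani et al. avoids constraint tightening by keeping the reference at a margin from the output constraints. This paper determines how far that argument extends to changing setpoints, for linear plants started at rest and in the limit of accurate prediction. Let the setpoints range over a ball of radius $\rho$ with normalized margin $d$. If input constraints may be active, the worst-case safe time is of order $(d/\rho)^2$. The guarantee needs an interior feasibility condition. The matching example is a second-order cascade that becomes infeasible without any noise, for any prescribed horizon and dwell time and for arbitrarily large margins. If the inputs have a margin too, then $d$ of order $\sqrt m\,L\rho$ suffices for all time, where $L$ is the horizon and $m$ the number of inputs. For the one-step scheme, order $L\rho$ is necessary to keep the constraints inactive. Stable plants of order four already require order $L\rho/\log L$.

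**Index Terms.** Data-driven control, model predictive control, recursive feasibility, lower bounds.

## I. Introduction

Model Predictive Control (MPC) for tracking optimizes an artificial equilibrium together with the input sequence [2]. With an exact model, its constraints do not depend on the reference, so setpoint changes cannot destroy feasibility [3]. Willems' lemma [4] carries this property over to noise-free data [5].

Noisy data call for slack variables [6], and a feasible prediction then no longer implies an admissible output. The usual remedy is constraint tightening [7], [8]. For a known subsystem driven by an unknown one, Gorbani et al. [1] take another route. If the optimal cost is at most $V_{\max}$, every predicted output lies within

$$\sqrt{V_{\max}}\,\big(\lambda_{\min}(Q)^{-1/2}+\lambda_{\min}(T)^{-1/2}\big)$$

of the reference. A larger margin therefore keeps the output constraints inactive, up to a prediction error term [1, Prop. 2]. This expression contains no plant parameter. However, the cost bound is a hypothesis, and each setpoint change can raise the cost.

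This paper asks what a plant-independent margin guarantees when the setpoints keep changing. For plants started at rest and sufficiently accurate predictions, the answer has two parts.

* **With input saturation, no plant-independent margin suffices for all time.** A margin $d$ gives about $(d/\rho)^2$ safe updates under an interior feasibility condition (Proposition 1). The exponent is optimal, even for two setpoints and any prescribed dwell time (Proposition 2).
* **With a margin on the inputs as well, the required margin is linear in the horizon.** Proposition 3 proves sufficiency. Proposition 4 matches it for the one-step scheme and a fixed number of inputs. Proposition 5 comes within a logarithm using plants of order four, including for the multi-step scheme analyzed in [1].

The closest analyses bound the transient cost for a fixed reference [9], or the regret of a reference governor in terms of path length [10], with plant-dependent constants. We know of no earlier plant-independent peak bound, or matching example, for tracking MPC under arbitrary switching. Lemma 1 is a variant of the continuity argument in [11]. Numerical ranges of compressed shifts appear in linear prediction [12], and the use of the numerical range to bound functions of an operator goes back to [13].

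## II. Background and Setting

### A. Preliminaries and notation

We write $\imath$ for the imaginary unit and $H(\mathbf x)$ for the Hankel matrix of a sequence. By [4], the depth-$D$ Hankel matrices of noise-free data span all length-$D$ trajectories of a controllable system of order $n$, provided the input is persistently exciting of order $D+n$.

We use two standard facts about quadratic programs that are strictly convex on the solution set of their equality constraints.

* **(Q1)** If parameters enter only the linear cost term and the right-hand sides, and do so affinely, the minimizer is continuous on the set of feasible parameters [14].
* **(Q2)** The minimizer is continuous in all the data wherever the equalities have full row rank and some feasible point satisfies the inequalities strictly [15].

The numerical range of a matrix $F$ is $W(F)=\{\phi^*F\phi:\|\phi\|=1\}$, with $\phi$ complex.

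**Theorem 1 ([16], [17]).** (a) If $\|F\|\le1$ and $F^K=0$, then $W(F)$ lies in the disc $|\zeta|\le\cos\frac{\pi}{K+1}$.

(b) For any $F$ and any matrix-valued rational function $f$ without poles on $W(F)$, $\|f(F)\|\le(1+\sqrt2)\max_{W(F)}\|f\|$.

### B. Modeling and Problem Statement

As in [1], the known subsystem $\Sigma_1$ is

$$x_1(k+1)=A_1x_1(k)+B_1u_1(k)+E_1y_2(k),\qquad y_1=C_1x_1 .$$

It is driven by the output of an unknown linear subsystem $\Sigma_2$ with input $u_2$. The orders are $n_1,n_2$, and $n=\max\{n_1,n_2\}$. Put $u=(u_1,u_2)\in\mathbb R^m$, $y=(y_1,y_2)$ and $w=(u,y)$. The constraint sets $\mathcal U,\mathcal Y$ are polyhedra, and $Q,R,S,T\succ0$.

Given a reference $r=(u_{\rm ref},y_{\rm ref})$, DFMPC minimizes

$$\sum_{i=0}^{L-1}\Big(\|y(i)-y^s\|_Q^2+\|u(i)-u^s\|_R^2\Big)+|w^s-r|^2+\gamma\|\boldsymbol\sigma\|_2^2+\lambda\|g\|_2^2,\tag{1}$$

where $|w|^2=\|u\|_S^2+\|y\|_T^2$ and $\gamma,\lambda>0$. The constraints are:

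* The model of $\Sigma_1$ leads from the measured $x_1$ to $x_1(L)=x_1^s$, a steady state for $(u_1^s,y_2^s)$ with output $y_1^s$.
* $H(\mathbf u_2^d)g=\mathbf u_2$ and $H(\mathbf y_2^d)g=\mathbf y_2+\boldsymbol\sigma$ on the indices $-n_2,\dots,L+n_2$.
* The first $n_2$ samples of $(\mathbf u_2,\mathbf y_2)$ are the latest measurements. The last $n_2+1$ equal $(u_2^s,y_2^s)$.
* $w(0),\dots,w(L-1),w^s\in\mathcal U\times\mathcal Y$.

Update $j=0,1,\dots$ takes place at time $j\nu$ and applies the first $\nu$ inputs, where $1\le\nu\le n$.

**Remark 1.** The terminal tail in [1] has $n_2$ samples, which need not define an equilibrium. We use $n_2+1$ samples, as in [5], and extend the Hankel matrices to cover them.

**Assumption 1.**

1. Both subsystems are minimal and have no feedthrough, and $L\ge2n$.
2. The fixed record $\mathbf u_2^d$ is persistently exciting of order $L+3n_2+1$.
3. Offline and online measurements of $y_2$ have errors of at most $\epsilon$.
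4. The plant starts at rest at an equilibrium $w^c=(u^c,y^c)\in\mathcal U\times\mathcal Y$, and all references satisfy $|r_j-w^c|\le\rho$.

The cascade is then minimal [1, Rem. 1], and its equilibria $w$ form an $m$-dimensional space $\mathcal E$. We measure the accuracy of the scheme by

$$\delta=\max\{\lambda,\ 1/\gamma,\ \epsilon^2/\lambda,\ \epsilon^2\gamma\}.$$

For instance, $\lambda=1/\gamma=\epsilon$ gives $\delta=\epsilon$. The prediction error term of [1] vanishes as $\delta\to0$. Below, the threshold implied by "small $\delta$" may depend on the plant, data and design.

**Definition 1.** The output margin is

$$d_y=\frac{\operatorname{dist}(y^c,\partial\mathcal Y)}{\lambda_{\min}(Q)^{-1/2}+\lambda_{\min}(T)^{-1/2}} .$$

The input margin $d_u$ is defined likewise from $\mathcal U,R,S$. An update is *safe* if (1) is feasible, no output constraint is active at its solution, and the $\nu$ outputs executed from that time on lie in $\mathcal Y$.

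**Problem 1.** Determine, uniformly over plants and references, how many safe updates a given margin guarantees for small $\delta$.

## III. Main Results

### A. The Nominal Limit

The *nominal problem* is (1) with the exact model and state in place of $g$ and $\boldsymbol\sigma$.

**Lemma 1 (Consistency).** Fix a compact set of triples consisting of $x_1$, the true past window of $\Sigma_2$, and $r$, on which the nominal problem is feasible. Then DFMPC is feasible on this set. As $\delta\to0$, its cost stays bounded and its minimizer $(\mathbf u,\mathbf y,w^s)$ tends to the nominal one, uniformly in the triple and the noise.

*Proof.* Extend the nominal solution by the true past and the equilibrium tail. The noise-free data represent its $\Sigma_2$ part with a bounded $g$, and a slack of size $O(\epsilon)$ absorbs the noise. Hence the DFMPC cost is at most the nominal cost plus $O(\delta)$.

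The optimal $(\mathbf u,\mathbf y,w^s)$ is therefore bounded, while $\|\boldsymbol\sigma\|$ and $\epsilon\|g\|$ are $O(\sqrt\delta)$. Along convergent triples, every limit point is thus a true trajectory from the true state. Its constant tail is an equilibrium by observability, so it is nominally feasible. The cost bound and (Q1) show that it is the unique nominal minimizer. Compactness gives uniformity. ∎

In the nominal problem we translate $w^c$ to $0$. A *plan* is $z=(p_0,\dots,p_{L-1},w^s)$, where $p_i=w(i)-w^s$ and $w^s\in\mathcal E$. Set

$$\|z\|^2=\sum_i\|p_i\|^2_{\operatorname{diag}(R,Q)}+|w^s|^2 .$$

If $\|z\|<d_y$, the plan satisfies the output constraints strictly. The same holds for $d_u$ and the inputs.

Projecting $r$ orthogonally onto $\mathcal E$ changes the cost by a constant and does not increase $|r|$, so assume $r\in\mathcal E$. Define

$$\mathcal Az=(p_\nu,\dots,p_{L-1},0,\dots,0,w^s),\qquad \mathcal Br=(0,\dots,0,r).$$

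Then $\|\mathcal A\|\le1$ and $\mathcal{AB}=\mathcal B$. The optimal plan $z_j$ is the point nearest to $\mathcal Br_j$ in a convex set that contains $\mathcal Az_{j-1}$, with $z_{-1}=0$.

For constant $r$, it follows that $\|z_j-\mathcal Br\|$ is nonincreasing, so $\|z_j\|\le2\rho$. This is the mechanism behind the margin of [1].

### B. Safe Time under Input Saturation

**Proposition 1 (Quadratic safe time).** Under Assumption 1, every nominal update with $j+1<(d_y/\rho)^2$ is safe. Fix a reference sequence for which the nominal states at these updates are interior to the nominal feasible set. Then these updates are also safe for DFMPC with small $\delta$.

*Proof.* Let $a=\mathcal Az_{j-1}$. Optimality gives $\langle z_j-\mathcal Br_j,a-z_j\rangle\ge0$. Therefore

$$\|z_{j-1}\|^2\ge\|a\|^2\ge\|z_j\|^2+2\langle\mathcal Br_j,a-z_j\rangle+\|a-z_j\|^2\ge\|z_j\|^2-\rho^2 .$$

Hence $\|z_j\|^2\le(j+1)\rho^2$. The second claim follows by applying Lemma 1 and (Q1) finitely many times. ∎

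In the next example, saturation makes the responses to upward and downward steps unequal, and a heavy body accumulates the difference.

**Proposition 2 (Loss of feasibility in quadratic time).** Let $Q,R,S,T$ be identities, $\nu=1$ and $\epsilon=0$. For all $L\ge2$ and $\tau_0$ there is a constant $C$ with the following property. For every $D$ there are a plant with $n_1=n_2=1$, constraints and a reference satisfying Assumption 1, such that:

(a) $d_y\ge D\rho$.

(b) The reference alternates between two equilibria interior to $\mathcal U\times\mathcal Y$ and holds each for at least $\tau_0$ steps.

(c) For all small $\delta$, the executed output leaves $\mathcal Y$ and DFMPC becomes infeasible by time $C(d_y/\rho)^2$.

*Proof.* Within this proof write $x=x_1=y_1$, $y=y_2$ and $u=u_2$. For parameters $\eta,\beta,h>0$, consider

$$x^+=x+\eta(\beta u_1-y),\qquad y^+=\tfrac12(u-y),\qquad u\le3+h .$$

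Let $w^c=0$. The references are $(u_1,u,x,y)=\varsigma(1/\beta,3,0,1)$ with $\varsigma=\pm1$. We first study the nominal loop without output constraints.

*Step 1: a limit problem.* Put

$$s=y^s=\varsigma+\beta t,\quad e_i=y(i)-s,\quad v_i=u(i)-3s,\quad q_i=u_1(i)-s/\beta .$$

Then $e_{i+1}=(v_i-e_i)/2$, $e_L=0$, and $x(i+1)-x(i)=\eta(\beta q_i-e_i)$. With $\chi=\eta x$, the cost equals, up to a constant,

$$\sum_i(e_i^2+v_i^2+q_i^2)+(1+10\beta^2)t^2+2\chi\sum_i(\beta q_i-e_i)$$

plus $\eta^2$ times a nonnegative quadratic form in $(\beta q_i-e_i)_i$.

At $\beta=\eta=\chi=0$ we have $s=\varsigma$ and $q=0$. What remains is to minimize $\sum(e_i^2+v_i^2)$ subject to $e_L=0$ and an input bound. The bound is $v_i\le h$ for $\varsigma=1$ and $v_i\le h+6$ for $\varsigma=-1$.

This problem is strictly feasible. If $e_0\le0$, take $v_0=e_0$. Otherwise take $v_1=-e_0/2$. In both cases set the other inputs to zero. By (Q2), the solution is continuous in $(\beta,\eta,\chi,y)$ near this limit.

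*Step 2: the limit loop drifts.* Without the input bound, and with $j$ steps to go, the optimal input is $\kappa_je$ and the cost is $(1+\kappa_j)e^2$, where

$$\kappa_1=1,\qquad\kappa_{j+1}=\frac{1+\kappa_j}{5+\kappa_j}.$$

The $\kappa_j$ are positive and strictly decreasing. Consecutive planned errors have ratios in $(-\tfrac12,0]$. Consecutive planned inputs have ratios $-2\kappa_j/(1+\kappa_j)\in[-1,0)$, with $-1$ only for the last pair.

Put $a=(1-\kappa_L)/2$, so that the unconstrained loop is $e^+=-ae$. A step from $y=-1$ to $\varsigma=1$ has $e_0=-2$. Its unconstrained plan has $e_1=2a$, and its unique largest input is $v_1=2a\kappa_{L-1}$. Choose

$$2a\kappa_L<h<2a\kappa_{L-1}$$

close to the upper end. Then only $v_1\le h$ is active, $v_0<0$, and $-e_0$ is still strictly the largest partial sum of the $-e_i$.

The constrained plan has $e_1=b$ with $0<b<2a$. Indeed, $b=h$ if $L=2$. If $L>2$, then $b$ minimizes

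$$(2b-2)^2+b^2+(1+\kappa_{L-2})(h-b)^2/4 .$$

This minimizer is positive, increases strictly with $h$, and equals $2a$ at the upper end.

All later errors of this step satisfy $|e|\le2a$, so their plans obey $|v_i|\le2a\kappa_L<h$. A downward step, with $e_0=2$, never meets the bound either. The two error sequences are therefore

$$-2,\ b,\ -ab,\ a^2b,\dots\qquad\text{and}\qquad2,\ -2a,\ 2a^2,\dots$$

Since $x/\eta$ has increments $-e$, one upward and one downward step together raise it by

$$\Delta=\frac{2a-b}{1+a}>0 .$$

Call the value of $x$ one instant after an upward switch the *peak*. By alternation, it exceeds all other executed values of that cycle. It also exceeds all other predicted values. For the first plan this follows from the choice of $h$. In any other plan, each $x(i)$ with $i\ge1$ lies between $x(1)$ and the midpoint of $x(0)$ and $x(1)$.

*Step 3: positive parameters.* Choose a small closed interval $I$ centered at $-1$, and then a large dwell time $\tau\ge\tau_0$. Each cycle of the limit loop that starts with $y\in I$ has these properties:

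* It returns $y$ to the interior of $I$.
* Its peak strictly exceeds its other executed and predicted values of $x$.
* The next peak of $x/\eta$ is higher by more than $\Delta/2$.
* Its first plan has $e_0<-1$, $v_0<0$ and $u(0)<3+h$.

An initial phase with $\varsigma=-1$ takes $y$ from $0$ into the interior of $I$. These are finitely many strict inequalities on a compact set. By Step 1 they persist whenever $\beta,\eta,|\chi|\le\beta_0$, for some $\beta_0>0$. Fix $\beta=\beta_0$, which fixes $\rho$, and let $\eta$ be small.

Let $x^\star$ be the first peak above $\beta_0/(2\eta)$, attained at time $k+1$. Until then $|\chi|\le\beta_0$, so $k=O(\eta^{-2})$.

Now impose $\mathcal Y=\{y_1\le\bar x\}$, with $\bar x$ slightly below $x^\star$. The nominal problem is feasible whenever $x\le\bar x$, because $u_1$ is free and $u$ has no lower bound. For $\bar x$ close enough to $x^\star$, nothing changes before time $k$. By (Q1), the plan at time $k$ keeps the last listed property, and only the output constraint on $x(1)$ can be active.

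Since $d_y=\bar x/2$ is of order $1/\eta$, we obtain (a), (b) and $k+1\le C(d_y/\rho)^2$.

*Step 4: the slack causes a violation.* By Lemma 1, for small $\delta$ DFMPC follows this loop closely through update $k$. Its plan at time $k$ has $x(1)=\bar x$. Otherwise it would solve the problem without output constraints, whose $x(1)$ tends to $x^\star>\bar x$.

The data are exact, so $(\mathbf u_2,\mathbf y_2+\boldsymbol\sigma)$ is a trajectory of $\Sigma_2$. With $\varpi=\sigma_{-1}/2+\sigma_0$, the predicted $y(0)$ is the true current output minus $\varpi$. The true next value of $x$ is therefore $\bar x-\eta\varpi$.

For small $t>0$, perturb the optimizer as follows:

* Decrease $\sigma_{-1}$ by $2t$ and $\sigma_0$ by $4t$.
* Increase $y(0)$ by $5t$ and $u(0)$ by $t$.
* Decrease $x(1),\dots,x(L)$ and $x^s$ by $5\eta t$.

The change in $(\mathbf u_2,\mathbf y_2+\boldsymbol\sigma)$ is a trajectory, so it is produced by adding $tg'$ to $g$ for a fixed vector $g'$. The perturbed point is feasible. The derivative of the cost is thus nonnegative, which reads

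$$4\gamma\varpi\le5(y(0)-y^s)+(u(0)-u^s)+5\eta(x(0)-2x^s)+\lambda g^\top g' .$$

The first term is below $-5$ and the second is negative. The third is negative because $x^s=x(0)+O(\eta)$ is large. The last is $O(\sqrt\lambda)$ because the cost is bounded.

Hence $\varpi<0$, and $x>\bar x$ at time $k+1$. The measured state of $\Sigma_1$ has no slack, so the next problem is infeasible. ∎

This example meets the interior condition of Proposition 1, so the exponent two is exact. Distant faces can be added to make $\mathcal U$ and $\mathcal Y$ bounded. The example does not contradict [1, Prop. 2]. It shows that switching can defeat any plant-independent choice of the cost bound assumed there.

### C. Recursive Feasibility with an Input Margin

**Proposition 3 (A plant-independent margin).** Let Assumption 1 hold, put $K=\lceil L/\nu\rceil$, and suppose

$$\min\{d_u,d_y\}>12\sqrt m\,(K+1)\,\rho .$$

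Then, for small $\delta$, every DFMPC update is safe, for all admissible reference and noise sequences.

*Proof.* Consider first the nominal loop without inequality constraints. Let $\mathcal Z_0$ be the space of plans from the zero state, and let $\Pi$ project orthogonally onto $\mathcal Z_0^\perp$. Optimality means

$$z_j-\mathcal Az_{j-1}\in\mathcal Z_0,\qquad z_j-\mathcal Br_j\perp\mathcal Z_0 .\tag{2}$$

Put $F=\Pi\mathcal A|_{\mathcal Z_0^\perp}$, $G=\Pi\mathcal B$ and $r_{-1}=0$. Then $e_j=z_j-\mathcal Br_j$ satisfies $e_j=Fe_{j-1}+G(r_{j-1}-r_j)$. Hence

$$z_j=(I-\Pi)\mathcal Br_j+\sum_{t=0}^{j-1}F^t(I-F)Ga_t,\qquad a_t=r_{j-1-t}.\tag{3}$$

*Energy bound.* For $\phi\in\mathcal Z_0^\perp$ we have $F^*\phi=\Pi\mathcal A^*\phi$. Using $\mathcal B^*\mathcal A^*=\mathcal B^*$,

$$\|\phi\|^2-\|F^*\phi\|^2\ge\|\mathcal A^*\phi-F^*\phi\|^2\ge|G^*(I-F^*)\phi|^2 .$$

Summing along $F^{*t}\phi$ and applying Cauchy–Schwarz gives, for any $|a_t|\le\rho$,

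$$\Big\|\sum_{t<N}F^t(I-F)Ga_t\Big\|\le\rho\sqrt N .\tag{4}$$

*Numerical range.* Let $\vartheta=\sin\frac\pi{K+1}$. The map $\mathcal A$ is the orthogonal sum of an identity and a contraction whose $K$th power vanishes. By Theorem 1(a), every $\zeta\in W(F)$ has the form $1-\alpha+\alpha\mu$, with $0\le\alpha\le1$ and $|\mu|^2\le1-\vartheta^2$. Thus

$$1-|\zeta|^2\ge\alpha\vartheta^2+\alpha(1-\alpha)|1-\mu|^2 .$$

The right side is at least $\vartheta^2/2$ if $\alpha\ge\frac12$, and at least $\vartheta|1-\zeta|$ otherwise. Define $\psi(\zeta)=(1-\zeta)/(\vartheta+1-\zeta)$. Since $\operatorname{Re}\zeta\le1$,

$$|\psi(\zeta)|\le\min\{1,|1-\zeta|/\vartheta\}\le4(1-|\zeta|)/\vartheta^2\quad\text{on }W(F).\tag{5}$$

We split the sum in (3) by the identity $1-\zeta=\vartheta\psi(\zeta)+\psi(\zeta)(1-\zeta)$. Write $c=1+\sqrt2$.

*First part.* Use orthonormal coordinates on $\mathcal E$. By (5), the row-valued function $\vartheta\psi(\zeta)\sum_t\zeta^ta_t^\top$ has norm at most $4\rho/\vartheta$ on $W(F)$. The first part is this function of $F$ applied to the stacked columns of $G$, a vector of norm at most $\sqrt m$. Theorem 1(b) bounds it by $4c\sqrt m\,\rho/\vartheta$.

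*Second part.* By (5) and Theorem 1(b),

$$\|\psi(F)\|\le c,\qquad\|\psi(F)F^N\|\le\frac{4c}{\mathrm e\,\vartheta^2N}.$$

Let $N_0=\lceil4/\vartheta^2\rceil$. Apply (4) on $[0,N_0)$ and on each block $[2^iN_0,2^{i+1}N_0)$. The second part is at most

$$c\rho\Big(\sqrt{N_0}+\frac4{\mathrm e\,\vartheta^2\sqrt{N_0}}\sum_{i\ge0}2^{-i/2}\Big)\le\frac{5c\rho}\vartheta .$$

Adding the terms and using $\vartheta\ge2/(K+1)$ gives

$$\|z_j\|\le23\sqrt m\,\rho/\vartheta\le12\sqrt m\,(K+1)\rho .$$

*Passage to DFMPC.* The set $W(F)$ lies in the unit disc and can meet the circle only at $1$. If $F\phi=\phi$, then $\mathcal A\phi=\phi$, so $\phi=(0,\dots,0,w^s)$. Since $L\ge n_1+n_2$, some plan in $\mathcal Z_0$ ends at $w^s$, and orthogonality forces $w^s=0$. Thus $F$ is Schur stable. By observability the state is a linear function of the plan, so the nominal loop is exponentially stable.

By Lemma 1, unconstrained DFMPC applies the nominal feedback with an error that vanishes uniformly on compact sets as $\delta\to0$. Exponential stability and induction on $j$ keep its states and plans uniformly close to the nominal ones for all time. Its plans and executed outputs therefore satisfy all constraints strictly, and it coincides with constrained DFMPC. ∎

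For the lower bounds, take identity weights, $w^c=0$ and $\mathcal U=\mathbb R^m$. Suppose an output component of the unconstrained nominal loop exceeds $2d$ at some time, and constrain that component to be at most $2d$. Then $d_y=d$. For small $\delta$ some DFMPC update is unsafe, since otherwise Lemma 1 would carry the executed output across the bound. We then say that the margin $d$ is *insufficient*. This means that a constraint is activated or violated, not necessarily that feasibility is lost.

**Proposition 4 (Linear growth is necessary).** Let the weights be identities, $\nu=1$, and $L\ge12$ a multiple of four. There is a plant satisfying Assumption 1, with $m=2$ and $n_1=n_2=L/2$, for which the margin $L\rho/64$ is insufficient.

*Proof.* Let $q$ denote the delay, and put $\varphi=\pi/L$ and $B=\sin3\varphi/\sin\varphi\le3$. Define

$$b_i=2\sqrt{B/L}\,\cos(4\varphi i),\qquad a(q)=1+(1-q)\sum_{i=0}^{L-1}b_iq^i .$$

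The polynomial $a$ has degree $L$, and $a(0)\ne0$. Since $L/2$ is even, $a=a_1a_2$ with real factors of degree $L/2$. Take minimal realizations of

$$a_2(q)y_2=\eta\,q\,u_2,\qquad a_1(q)y_1=q\,(y_2/\eta+\eta u_1).$$

Use references $(u_1,u_2,y_1,y_2)=(0,1,1,0)\varrho_j$ with $|\varrho_j|\le1$, so $\rho=\sqrt2$.

In terms of the internal signal $y_2/\eta$, the plant matrices extend continuously to $\eta=0$. There $y_2=0$, the optimal $u_1$ is zero, and what remains is the minimal system

$$u_2=a(q)f,\qquad y_1=q^2f$$

of order $L$. The stability argument of Proposition 3 applies to it. By (Q2), it suffices to prove a strict bound on its frequency response.

The state consists of the last $L$ values of $f$, so the terminal constraint makes the planned $f$ constant. Thus $\mathcal Z_0$ is spanned by the unit-step plan $z^\circ$. This plan has $u_2(i)=1+b_i$, $\mathbf y_1=(0,0,1,\dots,1)$ and $u_2^s=y_1^s=1$. Consequently

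$$\langle\mathcal A^tz^\circ,z^\circ\rangle=2+\max\{2-t,0\}+\sum_ib_ib_{i+t}.$$

By (2), $z_j=\mathcal Az_{j-1}+c_jz^\circ$ for scalars $c_j$, and $\langle z_j,z^\circ\rangle=2\varrho_j$. Moreover $y_1(j+2)=\sum_{t\le j}c_t$. The transfer function from $\varrho$ to $y_1$ is therefore

$$\frac{2q^2}{(1-q)N(q)},\qquad N(q)=\frac2{1-q}+2+q+\sum_{i\le l}b_ib_lq^{l-i}.$$

At $q=\mathrm e^{2\imath\varphi}$, geometric summation gives

$$\sum_{l\ge i}b_lq^{l-i}=\sqrt{B/L}\,\Big(\frac{q^{2i}-q^{-i}}{1-q^3}+\frac{q^{-2i}-q^{-i}}{1-q^{-1}}\Big).$$

Also $\sum b_iq^{\pm2i}=\sqrt{BL}$ and $\sum b_iq^{-i}=0$. The double sum in $N$ thus equals

$$B\Big(\frac1{1-q^3}+\frac1{1-q^{-1}}\Big)=B+\frac{\imath B}2(\cot3\varphi-\cot\varphi)=B-\imath\cot\varphi .$$

Since $2/(1-q)=1+\imath\cot\varphi$, the large terms cancel, and $|N(q)|=|3+B+q|\le7$. The gain at this frequency is at least $L/(7\pi)>\sqrt2L/32$. A sinusoid $\varrho_j$ of suitable phase therefore drives $y_1$ above $L\rho/32$. ∎

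## IV. Case Study: a Third-Order Body

The plant order in Proposition 4 grows with the horizon. Nearly the same growth occurs when the unknown actuator is a unit delay and the known body has three states.

**Proposition 5 (Fixed order).** Let the weights be identities and $\nu\in\{1,2,3\}$. There is $c>0$ such that, for every large $L$, the margin $c\rho L/\log L$ is insufficient for some stable plant satisfying Assumption 1 with $m=2$, $n_1=3$ and $n_2=1$.

*Proof.* We build a continuous-time loop with an undamped mode and reproduce it with relative error $O(\log L/L)$.

*An undamped mode.* Represent $\mathbb R^3$ by complex vectors with a real first entry and conjugate last entries. For such a vector $\alpha$ near $\alpha^\circ=(1,1+\imath,1-\imath)$, put

$$M=\operatorname{diag}\alpha,\qquad Y=\Big[\frac1{\alpha_i+\bar\alpha_l}\Big]\succ0,\qquad\langle X,X'\rangle=X^*Y^{-1}X' .$$

Since $MY+YM^*=\mathbf1\mathbf1^*$, we have $M=J+\frac12\mathbf1\langle\mathbf1,\cdot\rangle$ with $J$ real and skew-adjoint. In dimension three, $J$ is singular. The decomposition then shows that its kernel is spanned by $h=M^{-1}\mathbf1$, and that $\langle\mathbf1,h\rangle=2$. Define

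$$\Delta=\langle h,h\rangle,\qquad f=(\Delta\mathbf1-h)/\sqrt\Delta,\qquad P=I+f\langle f,\cdot\rangle .$$

Then $Ph=\Delta\mathbf1$. Also $\Delta\ge h_1^2/Y_{11}=2/\alpha_1$. Hence the numbers $\alpha_if_i=(\Delta\alpha_i-1)/\sqrt\Delta$ are nonzero, and the first is positive.

Since $P$ is positive definite and $J\ne0$, there are $\omega>0$ and a unit vector $E^\circ\in\mathbb C^3$ with $(\imath\omega P+J)E^\circ=0$. Pairing with $h$ gives $\langle\mathbf1,E^\circ\rangle=0$. So $E^\circ$ lies in the kernels of both $\imath\omega P+M$ and its adjoint. Moreover $\langle f,E^\circ\rangle\ne0$, since otherwise $M$ would have the eigenvalue $-\imath\omega$. By continuity, $\omega|\langle f,E^\circ\rangle|$ is bounded away from zero near $\alpha^\circ$.

*Choice of the poles.* Let $\ell=L-1$, and let $\theta>0$ solve $\mathrm e^{-\theta\ell}=\sqrt\theta$. Then $\theta\ell\to\infty$ and $\theta=O(\log L/L)$. With continuous branches of the logarithm, consider

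$$\alpha_1=1-\frac{\log(\alpha_1f_1)}{\theta\ell},\qquad\alpha_2=1+\frac{2\pi\imath\lfloor\theta\ell/2\pi\rfloor-\log(\alpha_2f_2)}{\theta\ell}.$$

On a small closed ball about $\alpha^\circ$, the right sides converge uniformly to $(1,1+\imath)$. For large $L$, Brouwer's theorem gives a solution in that ball. With $A=\mathrm e^{-\theta M}$, it satisfies

$$A^\ell=\sqrt\theta\,\operatorname{diag}(\alpha_if_i).\tag{6}$$

The plant is

$$x_1^+=Ax_1+(I-A)f\,(y_2+\eta u_1),\qquad y_1=\eta x_1,\qquad y_2^+=u_2 .$$

For $\eta>0$ both subsystems are stable and minimal. The references are $(u_1,u_2,y_1,y_2)=(0,1,0,1)\varrho_j$ with $|\varrho_j|\le1$.

*The feedback law.* First let $\eta=0$, so the optimal $u_1$ is zero. Put

$$s=u_2^s,\quad v_i=u_2(i)-s,\quad X=Ax_1+(I-A)fy_2,\quad E=X-fs .$$

The terminal constraints are $v_\ell=0$ and $E+\sum_{i<\ell}b_iv_i=0$, where $b_i=A^{-1-i}(I-A)f$. The cost is

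$$(y_2-s)^2+2\sum_{i<\ell}v_i^2+2(s-\varrho)^2 .$$

By (6), $b_{\ell-1}=\sqrt\theta\,(\mathbf1+O(\theta))$. Geometric summation then gives $Y_\theta:=\sum_{i<\ell}b_ib_i^*=Y+O(\theta)$. Minimizing over $v$ and then over $s$ yields

$$v_i=-b_i^*Y_\theta^{-1}E,\qquad s=\varrho+f^*Y_\theta^{-1}E+\tfrac12(y_2-s).\tag{7}$$

For $i<\nu$ we have $b_i=O(\theta)$, so the applied inputs equal $s+O(\theta\|E\|)$.

By (Q2), choose $\eta>0$ so small that the closed-loop matrices differ from those at $\eta=0$ by at most $\theta^2$. Keep (7) as the definition of $s$. The loop is exponentially stable by the proof of Proposition 3.

*Resonance.* Apply $\varrho_j=\mathrm e^{\imath\omega\theta\nu j}$. Denote the steady-state amplitudes again by $X,E,y_2,s$, and put $Z=1+\|X\|+|y_2|+|s|$. Over one update,

$$\mathrm e^{\imath\omega\theta\nu}y_2=s+O(\theta Z),\qquad\mathrm e^{\imath\omega\theta\nu}X=X+(A^\nu-I)E+O(\theta^2Z).$$

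Together with (7), this gives $y_2=s+O(\theta Z)$ and

$$\imath\omega(E+fs)+ME=O(\theta Z),\qquad s=1+\langle f,E\rangle+O(\theta Z).\tag{8}$$

Eliminating $s$ leaves $(\imath\omega P+M)E+\imath\omega f=O(\theta Z)$. Pairing with $E^\circ$ removes the first term, so $Z\ge c_1/\theta$.

Since $\imath\omega I+M$ has a bounded inverse, the first relation in (8) also gives $Z\le c_2(1+|y_2|)$ for large $L$. Hence $|y_2|\ge c_3L/\log L$, with positive constants independent of $L$. The real part of $\varrho_j$, with a suitable phase, is the required reference. ∎

The unconstrained loops in Propositions 4 and 5 are linear in $\varrho$. Their worst-case peaks are therefore already produced by $\varrho_j=\pm1$, so two setpoints suffice.

## V. Conclusion

For linear plants started at rest and accurate predictions, the plant-independent margin of [1] extends to changing setpoints only within definite limits. With input saturation it protects for a time quadratic in the margin, given interior feasibility, and no prescribed dwell time improves that exponent. With an input margin it protects forever. In the one-step scheme, the margin that keeps the constraints inactive then grows linearly with the horizon in the worst case.

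Two gaps remain. We have not shown that the factor $\sqrt m$ is necessary, and for plants of fixed order the upper and lower bounds differ by a factor $\log L$.
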